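# Worst-case gaps of the arc-time-indexed formulation for weighted tardiness scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the worst-case ratio between the optimal weighted tardiness of $n$ jobs and the bounds used in the branch-cut-and-price algorithm of Pessoa, Uchoa, Poggi de Aragão and Rodrigues. On one machine, with horizon equal to the total processing time, the ratio is $2^{2^{\Theta(n)}}$ for the time-indexed and the plain arc-time-indexed relaxations. Removing the arcs dominated by an adjacent interchange lowers it to $n^{\Theta(n)}$. It remains $n^{\Theta(n)}$ after adding all Extended Capacity Cuts, dominance among any fixed number of consecutive jobs, and repeated Lagrangean arc fixing with an optimal incumbent. On two or more machines, the ratio left by these techniques is unbounded for a fixed number of jobs. For branching on the arcs that enter a job, we also give single machine instances with polynomially bounded data on which certifying a given constant fraction of the optimum takes $2^{\Omega(n)}$ nodes.

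**Mathematics Subject Classification** 90C10 · 90C57 · 90B35

## 1 Introduction

Let $J$ be a set of $n$ jobs, where job $j$ has an integral length $p_j\ge1$, weight $w_j\ge0$ and due date $d_j\ge0$. Completing $j$ at time $t$ costs $f_j(t)=w_j\max\{0,t-d_j\}$. The problem $P||\sum w_jT_j$ asks for a cheapest non-preemptive schedule on $m$ identical machines, and $1||\sum w_jT_j$ is the case $m=1$. We write OPT for the optimal cost. The *gap* of a lower bound $Z$ is $\mathrm{OPT}/Z$.

Many exact algorithms for these problems derive from the time-indexed formulation [5,16]. Its arc-time-indexed refinement is due to Pessoa et al. [11], Sourd [13], and Tanaka, Fujikuma and Araki [14]. The branch-cut-and-price (BCP) algorithm in [11] strengthens it with an adjacent interchange rule, Extended Capacity Cuts [15] and Lagrangean arc fixing (see also [9]). On single machine benchmarks with 100 jobs, the reported average distance to the optimum is 0.540% for the time-indexed bound, 0.023% for the arc-time-indexed bound with the rule, and zero after the cuts. The distances are larger on parallel machines.

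The closest worst-case results that we know concern other relaxations. Cheung et al. [3] consider a covering relaxation weaker than the time-indexed one. Its gap is unbounded, and they show that knapsack-cover inequalities reduce it to at most 4. Kurpisz, Leppänen and Mastrolilli [10] prove a Lasserre lower bound for a covering relaxation of the number of tardy jobs. Exponential bounds on search trees are known for other problems, even with general disjunctions [4]. We know of no earlier determination of the growth of the arc-time-indexed gap, or of the effect of the techniques of [11] on it. We prove the following.

- On one machine, with horizon $\sum p_j$, the worst-case gap is doubly exponential in $n$ without the interchange rule (Proposition 1). With the rule it is at most $n^{(3/2+o(1))n}$ (Proposition 2).
- The other techniques can improve at most the constant in that exponent. A root gap of $n^{\Omega(n)}$ survives all Extended Capacity Cuts, unlimited arc fixing, and dominance among any fixed number of consecutive jobs, used together (Proposition 3).
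- For every $m\ge2$, the root gap left by the same techniques is not bounded by any function of $n$ (Proposition 4).
- With these techniques and the branching scheme of [11], exponentially many nodes may be needed to certify a constant fraction of OPT, even on one machine with polynomially bounded data (Proposition 5).

The large gaps in the first three items use large processing times. On one machine this is unavoidable, since the gap is at most $n\sum p_j$.

## 2 Formulations and their gaps on one machine

Write $p(S)=\sum_{j\in S}p_j$. We use the horizon $T=\lfloor(p(J)-p_{\max})/m\rfloor+p_{\max}$ of [11], which equals $p(J)$ when $m=1$. A *pseudo-schedule* is a sequence of jobs and unit idle periods of total length $T$, in which jobs may be repeated or missing. It uses the arc $(i,j)^t$ if $i$ ends and $j$ starts at time $t$. The symbol 0 stands for an idle period or an end of the horizon.

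A *fractional solution* is a random $m$-tuple of pseudo-schedules in which each job occurs once in expectation. Its cost is the expected cost of all occurrences, and $x_{ij}^t$ is the expected number of uses of $(i,j)^t$. By path decomposition [11,16], each relaxation below minimizes this cost over a class of pseudo-schedules.

- The time-indexed bound $Z_{TI}$ allows all of them.
- The plain arc-time-indexed bound $Z_0$ forbids a job to follow itself directly.
- The bound $Z_{AT}$ also applies Propositions 2 and 3 of [11]. Idle time may not precede a job, and the *interchange rule* holds: two consecutive jobs appear in the cheaper of their two orders, with the larger index first in a tie.

Let $\gamma_{TI}(n)\ge\gamma_0(n)\ge\gamma_{AT}(n)$ be the suprema of the three gaps over single machine instances with at most $n$ jobs and $\mathrm{OPT}>0$.

In the rest of this section $m=1$. The expected load of a fractional solution is $T$, so its pseudo-schedules have no idle time. Let $z_j$ be the random number of occurrences of $j$. We begin with a standard rounding by deadlines.

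**Lemma 1** *Let $0<\eta\le1$. Suppose that a fractional solution of cost $Z$ satisfies*
$$\Pr\Big[\sum_{j\in R}p_jz_j>p(R)\Big]\le1-\eta\qquad\text{for all }R\subsetneq J.\tag{1}$$
*Then $\mathrm{OPT}\le nZ/\eta$.*

*Proof* Let $D_j$ be the largest $t$ such that the expected number of occurrences of $j$ completing at time $t$ or later is at least $\eta/n$. Then $Z\ge(\eta/n)\sum_jf_j(D_j)$. It suffices to show that sequencing by non-decreasing $D_j$ completes each $j$ by $D_j$.

If not, there is a $t$ for which $S=\{j:D_j\le t\}$ has $p(S)>t$. With probability greater than $1-\eta$, no occurrence of a job of $S$ completes after $t$. In that event the jobs of $R=J\setminus S$ fill $[t,T]$, whose length exceeds $p(R)$. This contradicts (1). □

Fix $R\subsetneq J$. Let $G$ consist of the vectors $(z_j)_{j\in R}$ that have positive probability and satisfy $p\cdot z>p(R)$. The probability in (1) is at most
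$$\max\Big\{\sum_{z\in G}\lambda_z:\ \sum_{z\in G}\lambda_zz\le\mathbf 1,\ \lambda\ge0\Big\}.\tag{2}$$
Multiplying the constraints by $p$ shows that this value is at most $p(R)/(p(R)+1)\le1-1/T$. Hence all three gaps are at most $nT$.

### 2.1 Without the interchange rule

The next proof uses two ideas from the study of lattice simplices. The example is based on the Sylvester simplices of [8,17]. The upper bound adapts Averkov's version [2] of an argument of Hensley [8].

**Proposition 1** *For $n\ge6$,*
$$2^{2^{n-4}}\le\gamma_{TI}(n)\le n^{2^{n-1}+1}\qquad\text{and}\qquad\gamma_0(n)\ge2^{2^{\lfloor n/2\rfloor-3}}.$$

*Proof* Let $s_1=2$, $s_{i+1}=s_1\cdots s_i+1$ and $M=s_1\cdots s_r$. By induction, $M\ge2^{2^{r-1}}$ and $\sum_{i\le r}1/s_i=1-1/M$. Take the following jobs:

- jobs $i=1,\dots,r$, of length $M/s_i$ and weight 0;
- jobs $g$ and $b$, of lengths $M$ and 1, with weight 1 and due date 0;
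- a job $c$, of length and weight $\Gamma$, with due date $M+\Gamma$.

In any schedule, either $c$ is late or one of $g,b$ follows it. So $\mathrm{OPT}\ge\Gamma$.

Use the sequence $(g,c,i,\dots,i)$, with $s_i$ copies of $i$, with probability $1/s_i$. Use $(b,\dots,b,c,g)$, with $M$ copies of $b$, with probability $1/M$. This is a fractional solution of cost $\Gamma/M+O(1)$ as $\Gamma\to\infty$. Thus $\gamma_{TI}(r+3)\ge M$.

Now double all lengths and due dates. Split $b$ and each job $i$ into two halves that keep its weight and due date, and alternate the halves in the sequences. The same reasoning gives $\gamma_0(2r+4)\ge M$.

For the upper bound, let $\lambda_1\ge\dots\ge\lambda_\ell$ be the positive values in a basic optimal solution of (2), with vectors $z^1,\dots,z^\ell$. We have $\ell\le n-1$. Put $\delta=1-\sum_i\lambda_i>0$ and $\Pi_j=\lambda_1\cdots\lambda_j$, with $\Pi_0=1$. We claim that
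$$\Pi_j\le\delta+\sum_{i>j}\lambda_i\qquad(j=0,\dots,\ell).\tag{3}$$
The case $j=0$ is an equality. For $j\ge1$, consider the points $(q,c_1,\dots,c_j)$ with $|q\lambda_i-c_i|<\lambda_i$ for all $i\le j$ and $|q-\sum_ic_i|<1$. They form a symmetric convex set of volume $2^{j+1}\Pi_j/(1-\sum_{i\le j}\lambda_i)$. If (3) fails, Minkowski's theorem gives a non-zero integral point in it.

Since $q=0$ would force $c=0$, we may assume $q\ge1$. Then $0\le c_i<(q+1)\lambda_i$ and $\sum_ic_i=q$. Each coordinate of $\sum_ic_iz^i$ is an integer smaller than $q+1$, so $\sum_ic_i\,(p\cdot z^i)\le q\,p(R)$. This contradicts $p\cdot z^i>p(R)$ and proves (3).

Let $h$ be the number of values $\lambda_i$ larger than $\delta$. For $j<h$, (3) gives $\Pi_j\le n\lambda_{j+1}$, so $\Pi_{j+1}/n\ge(\Pi_j/n)^2$. It also gives $\Pi_h\le n\delta$. Therefore $\delta\ge n^{-2^h}$, and Lemma 1 applies with $\eta=n^{-2^{n-1}}$. □

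### 2.2 With the interchange rule

**Proposition 2** $\gamma_{AT}(n)\le n\big(\sqrt n\,(2n+1)\big)^{n-1}$.

*Proof* Consider a time interval with no due date in its interior. On it, each $f_j$ is linear, say with slope $\alpha_j$. Suppose that $j$ directly follows $i$ and that both are processed within the interval. This order costs $\alpha_jp_i-\alpha_ip_j$ more than the opposite one. By the interchange rule, $(\alpha_i/p_i,\,i)$ is lexicographically larger than $(\alpha_j/p_j,\,j)$. So no job is processed twice within the interval.

Pair the first occurrence of a job with the second, the third with the fourth, and so on. The pairs span intervals with disjoint interiors, and each interior contains a due date. Hence $z_j\le2n+1$.

By Cramer's rule and Hadamard's inequality, the value of (2) is a fraction with denominator at most $\Delta=(\sqrt n\,(2n+1))^{n-1}$. It is smaller than 1, so Lemma 1 applies with $\eta=1/\Delta$. □

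## 3 Limits of the branch-cut-and-price algorithm

Let $m$ be arbitrary and fix $k\ge2$. A pseudo-schedule is *$k$-strict* if no idle time precedes a job, and every block of at most $k$ consecutive jobs has no repetition and becomes strictly more expensive under any reordering. The *balance equation* of $S\subseteq J$ is
$$\sum_{(i,j)^t:\ i\in S,\ j\notin S}t\,x_{ij}^t\ -\sum_{(i,j)^t:\ i\notin S,\ j\in S}t\,x_{ij}^t=p(S).\tag{4}$$

A *$k$-BCP algorithm* knows an incumbent value $Z_{INC}\ge\mathrm{OPT}$. At each node it may apply the first three operations below any number of times, in any order, and then branch. Deleting an arc discards the pseudo-schedules that use it.

- *Dominance.* Discard pseudo-schedules that are not $k$-strict, or delete arcs that lie on no $k$-strict pseudo-schedule. This includes the rules defining $Z_{AT}$, with any tie-breaking.
- *Cuts.* Partition $J$ into at most $k$ classes. Consider the 0–1 vectors, indexed by the remaining arcs incident to jobs, that satisfy (4) for every class. Add any inequality valid for these vectors. Extended Capacity Cuts use a single equation (4), so $k=2$ includes all of them.
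- *Fixing.* Dualize the assignment constraints and the cuts with any multipliers $\pi$ of the proper signs. Let $\Phi(\pi,a)$ be the minimum Lagrangean cost of an $m$-tuple of remaining pseudo-schedules that uses arc $a$. Delete $a$ if $\Phi(\pi,a)>Z_{INC}-1$.
- *Branching.* Split the arcs entering some job into two sets, and delete one set in each child.

The bound of a tree is the minimum of $Z_{INC}$ and the linear programming values of its leaves. The BCP algorithm of [11] is a 2-BCP algorithm, whatever its stabilization and strong branching choices. Its optional switch to a MIP solver is outside this definition.

We need one property of fixing. Suppose that a fractional solution over the remaining pseudo-schedules satisfies the cuts and uses $a$ with probability 1. Averaging the Lagrangean cost over its tuples gives
$$\Phi(\pi,a)\le\text{the cost of that fractional solution}.\tag{5}$$

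### 3.1 Packing modules

Our instances encode a packing problem that is infeasible, but is almost feasible when items may be repeated.

Let $N=X\cup Y$ be a disjoint union of items with positive integral sizes $v_j$. Let $K=v(N)/m$ and $B$ be integers with $0\le B\le K$. A *pattern* is an $m\times4$ array of subsets of $N$. In each row the four entries have total size $K$, and the first two have total size at most $B$. If $m=1$, the first two entries must also be subsets of $X$.

The *offset* of an entry is the total size of the earlier entries in its row. The *penalty* of a pattern is the number of occurrences of items of $X$ in its last two columns. A pattern is *proper* if every item occurs exactly once.

For $0\le\varepsilon\le1\le\rho$, these data form an *$(\varepsilon,\rho)$-module* if the following hold.

- (M1) $X$ cannot be split into $m$ sets of total size at most $B$ each.
- (M2) There is a random pattern, of expected penalty $\varepsilon$, in which each item occurs once in expectation.
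- (M3) Every entry of every pattern in its support appears, in the same position and with the same offset, in a proper pattern of penalty at most $\rho$.

Let $\chi(r)$ be the largest absolute value of an entry in the inverse of an invertible $r\times r$ matrix with 0–1 entries. Alon and Vũ [1], extending a construction of Håstad [7], proved that $\chi(r)=r^{(1/2+o(1))r}$.

**Lemma 2** *For $m=1$ and every $r\ge1$, there is an $(\varepsilon,1)$-module with at most $2r+3$ items and $\varepsilon\le1/(\chi(r)+1)$.*

*Proof* Take a matrix attaining $\chi(r)$, with rows $A_1,\dots,A_r$. Some unit vector $e$ equals $\sum_l\beta_lA_l$ with $\max_l|\beta_l|=\chi(r)$. Put $u^0=-e$. Put $u^l=A_l$ if $\beta_l\ge0$, and $u^l=-A_l$ otherwise. Let $\varepsilon=1/(1+\sum_l|\beta_l|)$. The random vector $u$ that equals $u^0$ with probability $\varepsilon$ and $u^l$ with probability $\varepsilon|\beta_l|$ has mean zero.

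Since $u^1,\dots,u^r$ are linearly independent, there are an integral vector $y$ and an integer $\theta>0$ with $y\cdot u^l=-\theta$ for all $l\ge1$. As $u$ has mean zero, $y\cdot u^0>0$. Delete the coordinates where $y_i=0$. Where $y_i<0$, change the sign of coordinate $i$ in $y$ and in all $u^l$. Now $y>0$, and the inner products and the zero mean are preserved.

Let $X$ consist of items $X_i$ of size $y_i$, two items $b,b'$ of size $\theta$, and an item $g$ of size $\theta+y\cdot u^0$. Let $Y$ consist of items $Y_i$ of size $y_i$. Set $B=v(X)-\theta$, so that (M1) holds. Given $u$, define
$$P_1=\{b\}\cup\{X_i:u_i\ge0\},\qquad P_2=\{b'\}\cup\{X_i:u_i=1\},$$
$$P_3=\{Y_i:u_i\le0\},\qquad P_4=\{Y_i:u_i=-1\}.$$
Then add $g$ to $P_4$ if $u=u^0$, and to $P_1$ otherwise.

Item $X_i$ occurs $1+u_i$ times and $Y_i$ occurs $1-u_i$ times. So the total size is $K$, and $v(P_1)+v(P_2)=B$ in both cases. The penalty is 1 if $u=u^0$ and 0 otherwise. This gives (M2).

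For (M3), use the following proper patterns of penalty 1:
$$\big(P_1,\ X\setminus(P_1\cup\{b'\}),\ Y\cup\{b'\},\ \emptyset\big),\qquad\big(X\setminus(P_2\cup\{b\}),\ P_2,\ Y\cup\{b\},\ \emptyset\big),$$
$$\big(X\setminus\{b\},\ \emptyset,\ P_3,\ (Y\setminus P_3)\cup\{b\}\big),\qquad\big(X\setminus\{g\},\ \emptyset,\ (Y\cup\{g\})\setminus P_4,\ P_4\big).$$
They place $P_1,\dots,P_4$ at the offsets $0$, $B-v(P_2)$, $B$ and $K-v(P_4)$, as required. □

The next module is built on a known cutting stock example, attributed to Fieldhouse [6].

**Lemma 3** *For every $m\ge2$ there is a $(0,m+5)$-module with $O(m)$ items.*

*Proof* Let $X$ have seven items of sizes $15,10,10,6,6,6,6$ and $m-2$ items of size 30, so that $v(X)=30m-1$. Let $Y$ have $30m+1$ unit items. Set $B=30$ and $K=60$. In a split violating (M1), the seven smaller items would share two sets. The set containing 15 has size at most 27, which leaves at least 32 for the other. So (M1) holds.

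Draw each row as follows. Choose $j\in X$ with probability $v_j/(30m)$ and put $\{j\}$ in column 2. If $v_j<30$, put all items of $X$ of size $v_j$ in column 1. The first two entries then have total size 30. With the remaining probability, leave both empty. Complete the row to size 60 with a uniformly random subset of $Y$, of the required cardinality, in column 3.

Each $j\in X$ has expected count $(30/v_j)\cdot(v_j/30)=1$ over the $m$ rows. By symmetry and total size, so does each item of $Y$. The penalty is zero, which gives (M2).

For (M3), keep the given entry and fill the rest of its row with unused items of $Y$. Those needed to produce the offset go in column 1, or in column 3 if the entry is in column 4. Any others go in column 4. Put the unused items of $X$ in column 3 of the other $m-1$ rows: those smaller than 30 in one row, and each item of size 30 in a row of its own. Fill these rows with the rest of $Y$ in column 4. The result is proper, with penalty at most $|X|=m+5$. □

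### 3.2 The scheduling instances

Fix a module and a number $L\ge2$ of stages. Each machine has its own *template*, a sequence of jobs and empty slots, defined as follows.

- A *cell* consists of $k$ jobs called *tight posts*, then one slot, then $k$ jobs called *loose posts*.
- A *round* contains, for each item of $N$ in a fixed order, one cell for that item followed by $k$ *mixer cells*.
- A *stage* consists of rounds 1 and 2, a long job called a *barrier*, and rounds 3 and 4.
- A template consists of stages $1,\dots,L$.

Posts and barriers are *frame jobs*, and they are all distinct. A template has $\mu=4kL|N|$ mixer cells. The remaining jobs are *small*: one copy of each item per stage, shared by all machines, and $m\mu$ jobs called *mixers*. The barriers turn penalties into costs, the posts defeat dominance, and the mixers defeat the cuts.

Let $\sigma_i=\mu+1$ if $m=1$, and $\sigma_i=(\mu+1)(K+1)^{i-1}$ if $m\ge2$. Define
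$$Q=\mu+K\sum_{h\le L}\sigma_h,\qquad Q_i=\mu+K\sum_{h<i}\sigma_h+B\sigma_i\le Q,\qquad H=(k+2)Q.$$
Posts have length $H$. Let $\Lambda$ be $Q$ plus the total length of the posts of one template. Let $\Gamma>2\Lambda$ be a multiple of $H$, and put $V=(kH+2L)\Gamma$. For a frame job $f$, let $e_f$ be the total length of the frame jobs of its template up to and including $f$. Table 1 gives the data.

**Table 1** Job data

| Job | Length | Weight | Due date |
|---|---|---|---|
| Tight post $f$ | $H$ | $V$ | $e_f$ |
| Loose post $f$ | $H$ | $V$ | $e_f+Q$ |
| Barrier $f$ of stage $i$ | $\Gamma$ | $V\Gamma$ | $e_f+Q_i$ |
| Stage $i$ copy of $j\in X$ | $\sigma_iv_j$ | $\Gamma$ | $(i-1)\Gamma$ |
| Stage $i$ copy of $j\in Y$, $m=1$ | $\sigma_iv_j$ | $\Gamma$ | $i\Gamma$ |
| Stage $i$ copy of $j\in Y$, $m\ge2$ | $\sigma_iv_j$ | 1 | 0 |
| Mixer | 1 | 1 | 0 |

The templates contain $\nu=mL\big(4|N|(k+1)(2k+1)+1\big)$ frame jobs and slots in total, and $n\le\nu$.

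**Lemma 4** $\mathrm{OPT}\ge L\Gamma^2$.

*Proof* Suppose that a schedule costs less. We may assume that its times are integral. No barrier is late, so the $mi$ barriers of stages $1,\dots,i$ complete by $i\Gamma+\Lambda<(i+1)\Gamma$. They are therefore the first $i$ barriers on each machine. Thus the $i$-th barrier on every machine belongs to stage $i$. Say that a job *passes $i$* if it follows that barrier on its machine. It then completes after $i\Gamma$.

Consider the frame jobs that precede the stage $i$ barriers in the templates, and let $mF_i$ be their total length. None of them passes $i$: for a post, this would cost at least $V(\Gamma-\Lambda)\ge L\Gamma^2$. Their lengths and $F_i$ are multiples of $H$, and each stage $i$ barrier starts by $F_i+Q_i<F_i+H$. So they take exactly $F_i$ time units on every machine. This leaves at most $Q_i$ units for small jobs before each of these barriers.

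We claim that some item copy of weight $\Gamma$ and due date at most $(i-1)\Gamma$ passes $i$. If $m=1$, these copies have total length at least $(\mu+1)((i-1)K+B+1)=Q_i+1$, by (M1). If $m\ge2$, then $Q_i=\sigma_i(B+1)-1$, so (M1) forces a stage $i$ copy of an item of $X$ to pass $i$.

A job with due date $h\Gamma$ that passes $c$ indices larger than $h$ has tardiness at least $c\Gamma$. The claim for $i=1,\dots,L$ therefore gives a cost of at least $L\Gamma^2$, a contradiction. □

A *layout* is obtained as follows. For each stage, select a pattern that is in the support in (M2), or is proper with penalty at most $\rho$. The entry in row $h$ and column $l$ tells which item slots of round $l$ on machine $h$ receive the copy of their item for that stage. The other item slots stay empty and take no time. Assign the mixers bijectively to the mixer slots, and run each template from time 0.

In a layout, the small jobs on every machine have total length $Q$. All machines finish at time $p(J)/m\le T$ and are idle afterwards. Put $C=\nu\big(\Lambda+L+(kH+2L)Q\big)$, which does not depend on $\Gamma$.

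**Lemma 5** *Every layout consists of $k$-strict pseudo-schedules. If its patterns have total penalty $P$, it costs at most $P\Gamma^2+C\Gamma$.*

*Proof* A frame job $f$ completes in $[e_f,e_f+Q]$. Barriers and loose posts are on time, and a tight post costs at most $VQ$. A small job that follows exactly $i$ barriers completes in $(i\Gamma,\,i\Gamma+\Lambda]$, and it is always tardy. If its weight is 1, it costs at most $L\Gamma+\Lambda$. If its weight is $\Gamma$, it costs at most $\Lambda\Gamma$, plus $\Gamma^2$ when it counts in the penalty. Summing over at most $\nu$ positions gives the cost bound.

A block of at most $k$ consecutive jobs either has only frame jobs, or has one small job $j$ and lies within the cell of $j$. In particular, its jobs are distinct.

Suppose that a reordering changes the relative order of the frame jobs. Let $f$ be the first of them that is overtaken by a later one. Then $f$ completes no earlier than $e_f+H$, and costs at least $V(H-Q)=(k+1)VQ$. Before the change, the frame jobs of the block cost at most $kVQ$. Job $j$ saves at most $kH\Gamma<V$. So the cost increases.

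Otherwise only $j$ moves. Moving it after loose posts increases its cost and saves nothing. Moving it before $c\ge1$ tight posts costs them at least $cV$ and saves at most $cH\Gamma<cV$. □

### 3.3 Extended capacity cuts

A *state* $\omega$ declares $|\omega|\le L-1$ stages *settled*. It prescribes a proper pattern of penalty at most $\rho$ for each of them. It may also pin distinct mixers to some mixer slots of the settled stages. The other mixers and mixer slots are *free*. Let $A(\omega)$ be the set of arcs used by layouts that agree with $\omega$.

Draw the pattern of each unsettled stage from (M2), and assign the free mixers uniformly to the free slots, all independently. This random layout is a fractional solution. We denote it, and its arc vector, by $x(\omega)$. By Lemma 5, its cost is at most
$$\big(\rho|\omega|+\varepsilon(L-|\omega|)\big)\Gamma^2+C\Gamma.\tag{6}$$

**Lemma 6** *Let $\omega$ be a state, and partition $J$ into at most $k$ classes. On the arcs incident to jobs, $x(\omega)$ is a convex combination of 0–1 vectors that are supported in $A(\omega)$ and satisfy (4) for every class.*

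*Proof* We cut the templates at the mixers of one class and resample the pieces so that every job occurs once. The times of adjacent pieces need not match, but the mismatches will cancel within that class.

*Placing the mixers.* Number the free slots $1,\dots,q$, machine by machine and in template order. Some class $S^*$ contains $q'\ge q/k$ free mixers. We use systematic sampling: for $\xi$ uniform in $\{0,\dots,q-1\}$, let
$$W=\big\{i\in\{1,\dots,q\}:\ \lfloor(iq'+\xi)/q\rfloor>\lfloor((i-1)q'+\xi)/q\rfloor\big\}.$$
Then $|W|=q'$, each free slot lies in $W$ with probability $q'/q$, and $W$ meets any $k$ consecutive free slots. Assign the free mixers of $S^*$ uniformly to $W$, and the other free mixers uniformly to the other free slots. Each free slot receives each free mixer with probability $1/q$. An arc involves at most one mixer, and all mixers have the same length. Hence using this assignment, independently of the patterns, leaves the vector $x(\omega)$ unchanged.

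*Resampling.* Condition on the assignment. Removing the slots of $W$ breaks the templates into *pieces*, each beginning and ending with a post. An item slot of an unsettled stage is followed by $k$ free slots, so a piece contains at most one such item slot. Every arc of a layout that is incident to a job meets exactly one piece. The arcs meeting a piece are determined by its start time and by whether its unsettled item slot, if any, is occupied.

For each item copy of an unsettled stage, the occupation probabilities of its $4m$ slots sum to 1. Occupy exactly one of these slots, chosen with those probabilities. Then draw the start time of each piece from its distribution in the random layout, conditional on the chosen occupation of its own unsettled item slot, if it has one. Let $\hat x$ be the incidence vector of the resulting arcs. Each piece has the same distribution as before. So $\hat x$ is supported in $A(\omega)$, and its overall expectation is $x(\omega)$.

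*Checking the equations.* In $\hat x$, every job $j$ has exactly one entering arc, at a time $t_j^-$, and one leaving arc, at a time $t_j^+$. The terms for arcs inside $S$ cancel in $\sum_{j\in S}(t_j^+-t_j^-)$, so this sum is the left-hand side of (4). We have $t_j^+-t_j^-=p_j$ unless $j$ is a mixer placed in $W$. Thus (4) holds for every class other than $S^*$.

On each machine, the first piece always starts at 0 and the last always ends at $p(J)/m$. So (4) also holds for $S=J$. Subtracting the equations of the other classes gives (4) for $S^*$. □

### 3.4 Fixing by reduced costs and branching

**Lemma 7** *Let $|\omega|\le L-2$ and $a\in A(\omega)$. There is a state $\omega'$ extending $\omega$, with $|\omega'|\le|\omega|+1$, such that every layout agreeing with $\omega'$ uses $a$. If $a$ enters a job, no other arc of $A(\omega')$ enters that job.*

*Proof* The arcs between idle periods are the same in all layouts, and for them $\omega'=\omega$ works. Otherwise take a layout that agrees with $\omega$ and uses $a$. Some round contains an end of $a$, and it contains both ends if one is a small job.

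If the stage of this round is unsettled, settle it with a proper pattern of penalty at most $\rho$ that gives the round the same entry and offset. Such a pattern is given by (M3), or is the layout's own pattern. If an end of $a$ is a mixer, pin it to its slot. Call the resulting state $\omega'$.

The length of an earlier stage does not depend on its pattern. So the round has the same start time and the same items in every layout agreeing with $\omega'$, and all these layouts use $a$. A job entered by $a$ is a frame job, a mixer or an item copy of a settled stage. It therefore occurs just once in each of them. □

**Lemma 8** *Let $s$ be an integer with $0\le s\le L-2$, and let $\tau>0$ satisfy*
$$\rho(s+1)+\varepsilon(L-s-1)+\tau\le L.\tag{7}$$
*If $\Gamma\ge(C+1)/\tau$, every $k$-BCP tree with at most $2^s$ leaves has bound at most $\frac{\rho s+\varepsilon L+\tau}{L}\,\mathrm{OPT}$.*

*Proof* Say that a node *carries* $\omega$ if no arc of $A(\omega)$ has been deleted at it or at its ancestors. In that case $x(\omega')$ is feasible at the node for every state $\omega'$ extending $\omega$. Indeed, its pseudo-schedules remain by Lemma 5, and it satisfies all the cuts by Lemma 6.

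Suppose that a node carries $\omega$ with $|\omega|\le s$. Dominance deletes no arc of $A(\omega)$. For $a\in A(\omega)$, take $\omega'$ from Lemma 7. By (5), (6), (7) and Lemma 4, all multipliers satisfy
$$\Phi(\pi,a)\le(L-\tau)\Gamma^2+C\Gamma\le L\Gamma^2-\Gamma\le Z_{INC}-1.$$
So fixing does not delete $a$ either. The node carries $\omega$ after any number of these operations.

We now use an adversary argument in the style of [12]. Start at the root, which carries the empty state, and descend. We maintain that the current node carries a state $\omega$ and has at most $2^{s-|\omega|}$ leaves in its subtree.

If one of the two branching sets misses $A(\omega)$, move to the child that deletes this set. Otherwise each child keeps an arc of $A(\omega)$ entering the branching job. By Lemma 7, each child then carries an extension of $\omega$ with at most one more settled stage. Move to a child with at most half of the leaves.

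We end at a leaf carrying a state with $|\omega|\le s$. By (6), its value is at most $(\rho s+\varepsilon L+\tau)\Gamma^2$. Lemma 4 completes the proof. □

## 4 Resulting lower bounds

The *root bound* is the bound of a tree with one node. All statements below hold even if $Z_{INC}=\mathrm{OPT}$ from the start.

**Proposition 3** *For all $k\ge2$ and $r\ge1$, there is an instance of $1||\sum w_jT_j$ with $O(k^2r)$ jobs and $\mathrm{OPT}>0$ on which every $k$-BCP algorithm has root bound at most $\mathrm{OPT}/\chi(r)$. Consequently, $\gamma_{AT}(n)=n^{\Theta(n)}$. For fixed $k$, the worst-case single machine root gap of every $k$-BCP algorithm that starts from the relaxation defining $Z_{AT}$ is also $n^{\Theta(n)}$.*

*Proof* Use Lemma 2 with $L=2$ and $s=0$. Since $\varepsilon<1/\chi(r)\le1$, a small $\tau>0$ satisfies both (7) and $\varepsilon+\tau/2\le1/\chi(r)$. Lemma 8 gives the first statement. Taking $r=\Theta(n/k^2)$ and using [1] gives the lower bound $n^{\Omega(n)}$. The root bound of an algorithm as in the last statement is at least $Z_{AT}$, so Proposition 2 gives the upper bound. □

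**Proposition 4** *For all $m\ge2$ and $k\ge2$, there is an $n_0=O(k^2m^3)$ with the following property. For every $\delta>0$, some instance of $P||\sum w_jT_j$ with $m$ machines and $n_0$ jobs has $\mathrm{OPT}>0$, while every $k$-BCP algorithm has root bound at most $\delta\cdot\mathrm{OPT}$.*

*Proof* Use Lemmas 3 and 8 with $L=m+6$, $s=0$ and $\tau=\min\{1,\delta\}$. Only $\Gamma$ depends on $\delta$, and the number of jobs does not depend on $\Gamma$. □

**Proposition 5** *Fix $k\ge2$ and $0<\delta\le1$. There are instances of $1||\sum w_jT_j$ with arbitrarily large $n$, horizon $O(n^6)$ and polynomially bounded weights, on which every $k$-BCP tree with bound at least $\delta\cdot\mathrm{OPT}$ has $2^{\Omega(n)}$ leaves.*

*Proof* Fix a module from Lemma 2 with $\varepsilon\le\delta/3$. Take $L\ge3/\delta$, $s=\lfloor\delta L/3\rfloor$ and $\tau=1/2$. Then $s\le L-2$, and (7) holds because $(1-\varepsilon)(L-s-1)\ge2/3$. Also $s+\varepsilon L+\tau<\delta L$. By Lemma 8, more than $2^s$ leaves are needed.

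Here $n=\Theta(L)$, both $Q$ and $H$ are $O(L^2)$, $\Lambda=O(L^3)$ and $C=O(L^5)$. We can therefore take $\Gamma=O(L^5)$. Then $T=L\Gamma+\Lambda=O(L^6)$, and all weights in Table 1 are polynomial in $L$. □

## 5 Conclusions

Two observations in [11] have worst-case counterparts. The interchange rule is a real improvement: on one machine it reduces the gap from $2^{2^{\Theta(n)}}$ to $n^{\Theta(n)}$. The second machine also makes a qualitative difference, since the root gap is then no longer bounded in terms of $n$. Extended Capacity Cuts, arc fixing and dominance blocks of fixed length change neither conclusion. We have not determined the constant in the exponent of $n^{\Theta(n)}$, and the constructed instances say nothing about typical ones.

The results also show what is missing from the algorithm. Knapsack-cover inequalities are linear in the completion time variables, and hence in the arc variables. Adding all of them gives a single machine gap of at most 4 [3], without changing the structure of the pricing problem. The lower bounds do not cover these inequalities, cuts on the path variables, or pricing that forbids repetitions of a job over long distances.
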